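\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Square-Root Law for Superposition Coding in\\ More Capable Cognitive Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user discrete memoryless {\it cognitive interference channel} (DM-CIC) with cumulative message sharing in which each receiver is more capable than the preceding one. We prove that single-letter superposition coding achieves the entire capacity region to within a factor $\sqrt{8K}$. This order is exact: on some such channels the loss is at least $\sqrt{K/8}-1$, even if the layers are designed over blocks of any length. Both results also hold for more capable broadcast channels. Marton-type coding over any fixed number of letters does not lower the worst-case exponent.
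\end{abstract}

\section{Introduction}

A cognitive transmitter knows the messages of the users that were in the network before it. It can use this knowledge to help those users and to manage the interference they cause \cite{DMT}. For two users, the capacity region has been found in several regimes in which the cognitive receiver is the better one \cite{WVA,MYK,RTD}. Vaezi \cite{Vaezi} gathered these regimes under one condition, which he called {\it cognitive-more-capable}, and identified superposition coding as the technique behind all of them. Farsani \cite{Farsani1} also treated more capable cognitive channels. With rate splitting included, superposition coding is indeed optimal for two users (Remark~\ref{rem:two}).

Much less is known for more users. The natural extension is the channel with {\it cumulative message sharing} \cite{NM,MTD}, in which transmitter $k$ knows messages $1,\dots,k$. Maamari, Tuninetti, and Devroye \cite{MTD} gave a general outer bound for it, together with sum-rate results for linear deterministic and symmetric Gaussian channels.

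This model contains the $K$-receiver broadcast channel (BC). For the BC, superposition coding is optimal with two more capable receivers \cite{ElGamal} and with three less noisy receivers \cite{NW}. With three or more receivers in a more capable sequence, the capacity region is an open problem \cite[Ch.~5]{EGK}. The sum capacity is known \cite{NX,Farsani2}, and Nair and Xia \cite{NX} showed that the usual superposition region can be strictly too small. To our knowledge, the only guarantee for the whole region and general $K$ has been the factor $K$ given by time sharing, which needs no ordering at all.

In this paper we determine how much the more capable ordering is worth. The worst-case loss of superposition coding over $K$-user cognitive-more-capable channels is of order exactly $\sqrt K$. The upper bound turns an arbitrary code into a superposition scheme that serves a random set of about $\sqrt K$ users, while the other transmitters act as relays. The lower bound uses random hash functions to impose the more capable order on channels that do not have it.

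In the second part of the paper, we ask whether richer schemes do better. We allow superposition along any partial order, rate splitting, binning, and arbitrary decoding sets. For each fixed number of letters, these schemes still lose a factor of order at least $\sqrt{K/\log K}$ on some more capable BC.

Section~\ref{sec:pre} gives the definitions and Section~\ref{sec:main} the square-root law. Section~\ref{sec:comp} compares it with other orderings and other schemes, and Section~\ref{sec:con} concludes. The two longer proofs are in the Appendix.

\section{Preliminaries and Definitions}\label{sec:pre}

All alphabets are finite and logarithms are to base 2. We write $M^k=(M_1,\dots,M_k)$, $M_{s:k}=(M_s,\dots,M_k)$, and $x^+=\max\{x,0\}$.

\subsection{The $K$-User DM-CIC}

The channel is memoryless, with input $X=(X_1,\dots,X_K)$ and outputs $Y_1,\dots,Y_K$. The messages $M_1,\dots,M_K$ are independent and uniform, with rates $R_1,\dots,R_K$. Transmitter $k$ sends a length-$n$ codeword that is a function of $M^k$, and receiver $k$ estimates $M_k$. The capacity region $\cC$ is the closure of the set of rates achievable with vanishing average error probability. It depends only on the marginals $p(y_k|x)$, so we take the outputs to be conditionally independent given $X$. If $X_1,\dots,X_{K-1}$ are constant, the channel is a BC.

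\begin{defn}
The DM-CIC is {\it cognitive-more-capable} if, for all $p(x)$,
\begin{equation}\label{eq:mc}
I(X;Y_1)\le I(X;Y_2)\le\dots\le I(X;Y_K).
\end{equation}
It is {\it primary-more-capable} if all these inequalities are reversed.
\end{defn}

For $K=2$ these are the definitions of \cite{Vaezi}. The order itself is due to K\"orner and Marton \cite{KM}.

\subsection{Superposition Coding}

\begin{defn}\label{def:S}
A {\it superposition scheme} consists of random variables $V_0,V_1,\dots,V_\nu$, each a function of the next, rates $r_{l,k}\ge0$ for $1\le l\le\nu$, and depths $b(k),d(k)\in\{0,\dots,\nu\}$. Layer $l$ carries a part of $M_k$ at rate $r_{l,k}$. Put $r_l=\sum_k r_{l,k}$ and $R_k=\sum_l r_{l,k}$. For every $k$ we require:
\begin{enumerate}
\item[(i)] $X_k$ is a function of $V_{b(k)}$, and $r_{l,j}=0$ whenever $l\le b(k)$ and $j>k$;
\item[(ii)] $r_{l,k}=0$ for $l>d(k)$;
\item[(iii)] for $1\le s\le d(k)$,
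\begin{equation}\label{eq:S}
\sum_{l=s}^{d(k)}r_l\le I(V_{d(k)};Y_k|V_{s-1}).
\end{equation}
\end{enumerate}
The region $\cS$ is the closed convex hull of the resulting rate tuples.
\end{defn}

Here $V_0$ is a time-sharing variable. Transmitter $k$ can compute the first $b(k)$ layers, and receiver $k$ jointly decodes the first $d(k)$ layers. Inequality \eqref{eq:S} is the packing condition for a first error at layer $s$. Hence $\cS\subseteq\cC$ by the standard analysis \cite[Ch.~5]{EGK}. Any layer order and any rate splitting compatible with (i) are allowed. We write $\cS^{(t)}$ for $1/t$ times the region of the channel formed by $t$ consecutive uses.

\begin{defn}
The {\it loss} of a region $\mathcal R$ is $\Lambda(\mathcal R)=\inf\{\alpha\ge1:\ \cC\subseteq\alpha\mathcal R\}$.
\end{defn}

\section{Main Results}\label{sec:main}

We first show that a dilation of $\cS$ is an outer bound. We then construct channels for which the dilation factor has the right order.

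\subsection{A New Outer Bound}

\begin{thm}\label{thm:up}
Every $K$-user cognitive-more-capable DM-CIC satisfies
\[
\cS\subseteq\cC\subseteq\sqrt{8K}\,\cS .
\]
\end{thm}

\begin{proof}
See Section~\ref{app:up}.
\end{proof}

The idea is as follows. Start from a good code, and let layer $k$ consist of the first $k$ messages and the output sequences of the selected users among $1,\dots,k$. Selecting a user has two costs. Its output reveals part of the later messages, and its receiver must decode the earlier layers. Under \eqref{eq:mc}, each cost is at most the best weighted sum rate $\Phi$ in $\cS$. If the code has weighted sum rate $\Psi$ and users are selected with probability $p$, we obtain $\Phi\ge p\Psi-2p^2K\Phi$.

The layers are a randomly thinned version of the nested side information used for the outer bound in \cite{MTD}. Selecting at random and then paying for conflicts is the alteration method of combinatorics \cite{AS}.

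\subsection{A Family of More Capable Channels}\label{sec:family}

Let $K=am$. Divide the users into $a$ consecutive groups of size $m$, and let $c(k)$ be the group of user $k$. Fix a positive integer $\ell_1$ and put $\ell_c=(2K+1)^{c-1}\ell_1$, so that
\begin{equation}\label{eq:scale}
2m\sum_{c'<c}\ell_{c'}\le \ell_c/a .
\end{equation}

We use two kinds of component channels on the input alphabet $\mathcal X$. Each draws a fresh random function, called its {\it key}, and outputs the key together with its value at $X$.
\begin{itemize}
\item The {\it link} of user $k$ is $L_k=(f,f(X))$, where $f:\mathcal X\to\F^{\ell_{c(k)}}$ has a law to be chosen later.
\item The {\it hash channel} of group $c$ is $G_c=(g,g(X))$, where $g$ is uniform among all functions $\mathcal X\to\F^{\ell_c}$.
\end{itemize}
Fix $0<\delta\le1/(2K)$. Receiver $k$ observes at most one component and is told which. It observes $L_k$ with probability $\delta$. For each $j<k$, it observes $G_{c(j)}$ with probability $2\delta$. With the remaining probability it observes an erasure. Thus, for any auxiliary variables $U,V$,
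\begin{equation}\label{eq:add}
I(U;Y_k|V)=\delta I(U;L_k|V)+2\delta\sum_{j<k}I(U;G_{c(j)}|V).
\end{equation}

The next lemma says that the hash channels create the ordering, and that all groups share a single budget for using them.

\begin{lem}\label{lem:hash}
For any choice of the links, the following hold.
\begin{enumerate}
\item[(a)] The channel is cognitive-more-capable.
\item[(b)] Consider $t$ arbitrarily dependent inputs, and let $G_c^B$ be the outputs of hash channel $c$ at a set $B$ of positions. Let $W_0,\dots,W_a$ be auxiliary variables, each a function of the next. Then
\[
\sum_{c=1}^a\frac1{\ell_c}I(W_c;G_c^B|W_{c-1})\le|B| .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) For fixed $f$, the function $g+f$ is uniform, and $f(X)=g(X)+(g+f)(X)$. Hence $H(f(X))\le2H(g(X)|g)$, which gives $I(X;L_k)\le2I(X;G_{c(k)})$. By \eqref{eq:add},
\[
I(X;Y_{k+1})-I(X;Y_k)=\delta\big[I(X;L_{k+1})+2I(X;G_{c(k)})-I(X;L_k)\big]\ge0 .
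\]

(b) At each position, draw $\ell_a$ independent uniform functions $\mathcal X\to\F$, and use the first $\ell_c$ as the key of $G_c$. Let $\Xi_r\in\F^B$ collect the values of the $r$th functions, and put
\[
e_c(W)=\frac1{\ell_c}H(\Xi_1,\dots,\Xi_{\ell_c}\,|\,\text{keys},W)\in[0,|B|].
\]
By symmetry, and since conditioning reduces entropy, $H(\Xi_r|\Xi_1,\dots,\Xi_{r-1},\text{keys},W)$ is nonincreasing in $r$. So $e_{c+1}(W)\le e_c(W)$, as in Han's inequality \cite{Han}. The sum in the statement is therefore
\[
\sum_c\big[e_c(W_{c-1})-e_c(W_c)\big]\le e_1(W_0)-e_a(W_a)\le|B| . \qedhere
\]
\end{proof}

\begin{thm}\label{thm:low}
For every $K\ge2$ there is a $K$-user cognitive-more-capable DM-CIC such that
\[
\Lambda(\cS^{(t)})\ge\sqrt{K/8}-1\qquad\text{for all }t\ge1 .
\]
The channel can be taken to be a BC.
\end{thm}

\begin{proof}
First let $K=am$. In the above family, take $X_k\in\F^{\ell_{c(k)}}$ and let the link of user $k$ be $f(X)=X_k$. Use the weights $\mu_k=1/\ell_{c(k)}$. Separate erasure codes on the links achieve $R_k=\delta\ell_{c(k)}$, so $\sum_k\mu_kR_k=\delta K$ is achievable.

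Now consider a superposition scheme on $t$ letters. Put $d_0=0$, $d_c=\max\{d(k):c(k)\le c\}$, and $W_c=V_{d_c}$. Let $\sigma_c$ be the total rate of layers $d_{c-1}+1,\dots,d_c$. By (ii), these layers carry only messages of weight at most $1/\ell_c$, and layers beyond $d_a$ carry nothing. Hence the rates per letter satisfy
\[
t\sum_k\mu_kR_k\le\sum_c\sigma_c/\ell_c .
\]

If $d_c=d_{c-1}$, then $\sigma_c=0$. Otherwise some user $k$ of group $c$ has $d(k)=d_c$, and \eqref{eq:S} gives $\sigma_c\le I(W_c;Y_k^t|W_{c-1})$. The positions at which this user observes $G_c$ can be enlarged to a random set $B$ that contains each position independently with probability $2\delta m$. By \eqref{eq:scale}, the values it observes from other components have expected total length at most $t\delta\ell_c(1+1/a)$. In both cases, therefore,
\[
\sigma_c\le \E_B\, I(W_c;G_c^B|W_{c-1})+t\delta\ell_c(1+1/a).
\]
Lemma~\ref{lem:hash}(b) now yields $\sum_k\mu_kR_k\le\delta(2m+a+1)$. The loss is at least $am/(2m+a+1)$.

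For general $K$, take $m=\lfloor\sqrt{K/2}\rfloor$ and $a=2m$, and place $K-am$ users with constant inputs and outputs at the front. The loss is at least
\[
\frac{2m^2}{4m+1}\ge\frac m2-\frac18\ge\sqrt{K/8}-1 .
\]
The argument never used the restriction on which messages a transmitter knows. So all inputs may be given to transmitter $K$.
\end{proof}

\subsection{The Worst-Case Loss}

Theorems~\ref{thm:up} and~\ref{thm:low} together give the square-root law.

\begin{cor}\label{cor:law}
Let $\Lambda_K$ be the supremum of $\Lambda(\cS)$ over all $K$-user cognitive-more-capable DM-CICs. Then
\[
\sqrt{K/8}-1\le\Lambda_K\le\sqrt{8K}.
\]
The same bounds hold for the supremum over $K$-receiver more capable BCs.
\end{cor}

\section{Comparison and Classification}\label{sec:comp}

Table~\ref{tab} places Corollary~\ref{cor:law} among related results. We first explain the entries for two users and for other orderings, and then consider schemes with binning.

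\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Worst-case loss of the superposition region $\cS$.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\bfseries Class & \bfseries Users & \bfseries Loss & \bfseries Reference\\
\hline\hline
degraded BC & $K$ & $1$ & \cite{EGK}\\ \hline
less noisy BC & $3$ & $1$ & \cite{NW}\\ \hline
cognitive-more-capable DM-CIC & $2$ & $1$ & \cite{Vaezi,Farsani1}, Remark~\ref{rem:two}\\ \hline
more capable BC & $K$ & $\Theta(\sqrt K)$ & Corollary~\ref{cor:law}\\ \hline
cognitive-more-capable DM-CIC & $K$ & $\Theta(\sqrt K)$ & Corollary~\ref{cor:law}\\ \hline
primary-more-capable or general DM-CIC & $K$ & $K$ & Remark~\ref{rem:other}\\ \hline
\end{tabular}
\end{table}

\begin{rem}\label{rem:two}
For $K=2$, the outer bound of \cite[Theorem~3.2]{WVA} and the sum-rate bound of \cite{Vaezi} give, for some $p(u,x)$,
\begin{gather*}
R_1\le I(U,X_1;Y_1),\qquad R_2\le I(X_2;Y_2|X_1),\\
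R_1+R_2\le\min\{I(U,X_1;Y_1)+I(X_2;Y_2|U,X_1),\ I(X;Y_2)\}.
\end{gather*}
These rates lie in $\cS$. Use the layers $X_1$, $(U,X_1)$, $(U,X)$, with rates $r_1=R_1$, $r_2=(R_2-I(X_2;Y_2|U,X_1))^+$, and $r_3=R_2-r_2$. Take $d(2)=3$. Take $d(1)=2$ if $r_2\le I(U;Y_1|X_1)$, and $d(1)=1$ otherwise.

The region stated in \cite[Theorem~4]{Vaezi} has no rate splitting and can be smaller. It requires $R_1\le I(W,X_1;Y_1)$ and $R_2\le I(X_2;Y_2|W,X_1)$. Let $X_1$ be a bit and $X_2=(A,B)$ a pair of bits. Let $Y_1$ be $A$ erased with probability $1/2$, and let $Y_2=(X_1,g,g\cdot X_2)$ with $g$ uniform on $\F^2$. This channel is cognitive-more-capable because $H(A)\le H(B)+H(A\oplus B)$. With $h=H(A|W,X_1)$, the two requirements give $R_1\le(1-h)/2$ and $R_2\le(2+h)/4$, so $R_1+2R_2\le3/2$. But uniform inputs and $U=A$ achieve $(R_1,R_2)=(1/4,3/4)$. Our proofs do not use that theorem.
\end{rem}

\begin{rem}\label{rem:other}
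Each user's largest rate is achieved with a single layer, so time sharing gives $\Lambda(\cS)\le K$ for every DM-CIC. For $\cS$, the primary-more-capable order gives no better guarantee. Let $X_k$ have $\ell_k$ bits, let $Y_k=(X_k,\dots,X_K)$, and put $B_k=\sum_{j>k}\ell_j$. The rates $(\ell_1,\dots,\ell_K)$ are achievable. In a superposition scheme, let $\kappa$ be the last user with positive rate. For $j<\kappa$, receiver $\kappa$ decodes the first $b(j)$ layers, so their total rate is at most $H(Y_\kappa)\le B_j$. The further layers decoded by receiver $j$ have rate at most $H(Y_j|X_j)\le B_j$. Also $R_\kappa\le\ell_\kappa+B_\kappa$. Thus $\sum_kR_k/\ell_k\le1+2\sum_kB_k/\ell_k$, which tends to $1$ as the ratios $\ell_k/\ell_{k+1}$ grow.
\end{rem}

In the channel of Theorem~\ref{thm:low}, the loss comes from making the receivers decode nested sets of layers. One might hope that a more flexible scheme always removes it. We therefore consider a $K$-receiver version of Marton's scheme \cite{Marton} for the BC, in the spirit of \cite{RV}.

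\begin{defn}\label{def:M}
Let $E$ be a finite partially ordered set of layers, and call its downward closed subsets {\it ideals}. Layer $e$ has an auxiliary variable $U_e$, a codebook rate $\hat r_e$, and message rates $r_{e,k}\ge0$. The $U_e$ and $X$ have an arbitrary joint law, and $R_k=\sum_er_{e,k}$. Receiver $k$ decodes an ideal $D_k$ that contains all $e$ with $r_{e,k}>0$. For an ideal $S$, write $U_S=(U_e)_{e\in S}$ and
\[
\varphi(S)=H(U_S)+\sum_{e\in S}\big[\hat r_e-H(U_e|U_{\{e':\,e'<e\}})\big].
\]
We require
\begin{subequations}
\begin{align}
\textstyle\sum_{e\in S}\sum_kr_{e,k}&\le\varphi(S)&&\text{for all ideals }S,\label{eq:cover}\\
\varphi(D_k)-\varphi(S)&\le I(U_{D_k};Y_k|U_S)&&\text{for all $k$ and all ideals }S\subseteq D_k.\label{eq:pack}
\end{align}
\end{subequations}
The {\it Marton-type region} $\cM$ is the closed convex hull of the resulting rates, and $\cM^{(t)}$ is its normalized $t$-letter version.
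\end{defn}

Here $\varphi(S)$ is the exponent of the expected number of jointly typical codeword tuples in the layers $S$. Thus \eqref{eq:cover} is the covering condition and \eqref{eq:pack} is the packing condition. A total order without binning recovers $\cS$.

Nonunique decoding adds nothing to this region, as in \cite{BEK}. Indeed, suppose \eqref{eq:pack} is imposed only when $S$ omits a layer that carries $M_k$. Among the ideals in $D_k$ that contain all such layers, take one minimizing $\varphi(S)+H(Y_k|U_S)$. With it in place of $D_k$, \eqref{eq:pack} holds in full.

\begin{thm}\label{thm:marton}
There is an absolute constant $c_0>0$ with the following property. For every $K\ge2$ and $t\ge1$, some $K$-receiver more capable BC, which may depend on $t$, satisfies
\[
\Lambda(\cM^{(t)})\ge c_0\sqrt{K/\log K}.
\]
\end{thm}

\begin{proof}
See Section~\ref{app:marton}.
\end{proof}

Marton's region was recently shown to be strictly suboptimal for a two-receiver BC \cite{HLL}. Theorem~\ref{thm:marton} gives a polynomially growing loss within the more capable class, and its proof is independent of that result.

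\section{Conclusions}\label{sec:con}

Superposition coding is exactly optimal for the two-user cognitive-more-capable DM-CIC. With $K$ users and cumulative message sharing, it achieves the whole capacity region to within a factor $\sqrt{8K}$, and the order $\sqrt K$ cannot be improved. Marton-type coding over a fixed number of letters can improve the worst case by at most a factor of order $\sqrt{\log K}$. Our lower bounds use alphabets that grow rapidly with $K$. The sharp constant in the square-root law, and the exact capacity region for $K\ge3$, are not determined here.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}

Fix weights $\mu_k\ge0$ and let $\Phi=\max_{R\in\cS}\sum_k\mu_kR_k$. The region $\cS$ is closed and convex, and lowering rates does not leave it. So it suffices to prove $\sum_k\mu_kR_k\le\sqrt{8K}\,\Phi$ for all achievable $R$.

Take a length-$n$ code with $H(M_k)=nR_k$. Let $\bX$ and $\bY_k$ be its input and output sequences, with letters $X(i)$ and $Y_k(i)$. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Define
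\[
\epsilon=\frac1n\sum_kH(M_k|\bY_k),\qquad T_k=\frac1nI(\bX;\bY_k|M^k).
\]
By Fano's inequality, $\epsilon\to0$ along a reliable sequence of codes.

Every scheme below has $K$ layers, input $X=X(Q)$, and $b(k)=k$. Layer $k$ carries only a message for user $k$. The variables of the given code serve only as auxiliary variables. We write $\tilde Y_k$ for the output of a fresh channel use with input $X$.

\smallskip
{\it Step 1: Schemes in which the active receivers decode everything.}
Fix $j$, and suppose that $\beta_j,\dots,\beta_K\ge0$ satisfy
\begin{equation}\label{eq:tail}
n\sum_{k\ge s}\beta_k\le I(\bX;\bY_j|M^{s-1}),\qquad j\le s\le K .
\end{equation}
We claim that $\sum_{k\ge j}\mu_k\beta_k\le\Phi$. Take $V_k=(Q,M^k)$. Give each user $k\ge j$ rate $\beta_k$ and depth $d(k)=K$, and give the other users rate and depth zero. For $k\ge j$, memorylessness and \eqref{eq:mc} give
\[
\frac1nI(\bX;\bY_j|M^{s-1})\le I(X;\tilde Y_j|V_{s-1})\le I(X;\tilde Y_k|V_{s-1})=I(V_K;\tilde Y_k|V_{s-1}).
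\]
This proves \eqref{eq:S} for $s\ge j$, and the constraints with $s<j$ follow from the one with $s=j$. The claim follows.

Taking only $\beta_j$ to be nonzero gives
\begin{equation}\label{eq:T}
\mu_jT_j\le\Phi\qquad\text{for all }j.
\end{equation}

\smallskip
{\it Step 2: What a receiver misses of the earlier messages.}
We show that
\begin{equation}\label{eq:miss}
H(M^k|\bY_k)\le n(T_k+\epsilon).
\end{equation}
The order \eqref{eq:mc} extends to sequences \cite{KM}. To see this, replace the letters of $\bY_{j-1}$ by those of $\bY_j$ one at a time, and apply \eqref{eq:mc} conditionally on the other letters.

As in the sum-capacity results of \cite{NX,Farsani2}, we now peel off one message at a time. Put $\gamma_j=I(\bX;\bY_j|M_{j+1:K})$ and $\gamma_0=0$. Then
\[
\gamma_j=I(M_j;\bY_j|M_{j+1:K})+I(\bX;\bY_j|M_{j:K})\ge H(M_j)-H(M_j|\bY_j)+\gamma_{j-1}.
\]
Hence $I(\bX;\bY_k)\ge\gamma_k\ge H(M^k)-n\epsilon$. Since $I(\bX;\bY_k)=I(M^k;\bY_k)+nT_k$, we obtain \eqref{eq:miss}.

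\smallskip
{\it Step 3: The cost of revealing outputs.}
Fix a set $A\subseteq\{1,\dots,K\}$ of selected users, and define
\[
Z_k=(\bY_j:\ j\in A,\ j\le k),\qquad \rho_k=\frac1nH(M_k|M^{k-1},Z_{k-1}).
\]
By the chain rule,
\[
R_k-\rho_k=\sum_{j\in A,\,j<k}\beta^{(j)}_k,\qquad\text{where}\quad\beta^{(j)}_k=\frac1nI(M_k;\bY_j|M^{k-1},Z_{j-1}).
\]
Set $\beta^{(j)}_j=0$. The outputs are conditionally independent given $\bX$, so for $s>j$,
\[
n\sum_{k\ge s}\beta^{(j)}_k=H(\bY_j|M^{s-1},Z_{j-1})-H(\bY_j|\bX)\le I(\bX;\bY_j|M^{s-1}).
\]
The right side only grows when $s=j+1$ is replaced by $s=j$. So each $\beta^{(j)}$ satisfies \eqref{eq:tail}, and Step~1 gives
\begin{equation}\label{eq:damage}
\sum_k\mu_k(R_k-\rho_k)\le|A|\,\Phi .
\end{equation}

\smallskip
{\it Step 4: A scheme for the selected users.}
Now take $V_k=(Q,M^k,Z_k)$. Let $k\in A$ and $s\le k$. The sequence $\bY_k$ is part of $Z_k$ but not of $Z_{s-1}$. Given $Q=i$, keep only $M_{s:k}$ and the first $i-1$ letters $\bY_k^{i-1}$ from $V_k$. After this, $\tilde Y_k$ can be replaced by $Y_k(i)$ without changing the joint law. Therefore
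\begin{align}
nI(V_k;\tilde Y_k|V_{s-1})&\ge\sum_{i=1}^nI\big(M_{s:k},\bY_k^{i-1};Y_k(i)\,\big|\,M^{s-1},Z_{s-1}\big)\nonumber\\
&\ge I(M_{s:k};\bY_k|M^{s-1},Z_{s-1}).\label{eq:single}
\end{align}
For any $j\le k$, put
\[
x_{jk}=\frac1nH(M_{j:k-1}|M^{j-1},Z_{j-1}),
\]
so that $x_{kk}=0$. By \eqref{eq:miss}, the last expression in \eqref{eq:single} is at least $n(x_{sk}+\rho_k-T_k-\epsilon)$. For $s=k$ it is at least $n(\rho_k-\epsilon)$, and $I(V_k;\tilde Y_k|V_{s-1})$ is nonincreasing in $s$. Combining the two bounds,
\begin{equation}\label{eq:avail}
I(V_k;\tilde Y_k|V_{s-1})\ge\rho_k-\epsilon+(x_{sk}-T_k)^+ .
\end{equation}

For any $j<k$ we have
\[
x_{jk}-\rho_j=\frac1nH(M_{j+1:k-1}|M^j,Z_{j-1})\ge x_{j+1,k}.
\]
So, for fixed $k$, the intervals $[x_{jk}-\rho_j,\,x_{jk}]$ lie in $[0,\infty)$, have disjoint interiors, and move left as $j$ increases. Let $w_{jk}$ be the length of the part of the $j$th interval that lies in $[0,T_k]$. Then $0\le w_{jk}\le\rho_j$ and
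\begin{equation}\label{eq:w}
\sum_{j<k}w_{jk}\le T_k,\qquad\sum_{j=s}^{k-1}(\rho_j-w_{jk})\le(x_{sk}-T_k)^+ .
\end{equation}

Assign $R_k'=0$ for $k\notin A$, and
\[
R'_k=\Big(\rho_k-\epsilon-\sum_{j\in A,\,j<k}w_{jk}\Big)^+\qquad\text{for }k\in A .
\]
Take $d(k)=k$ if $R_k'>0$, and $d(k)=0$ otherwise. If $R'_k>0$, then $R'_j\le\rho_j$ and \eqref{eq:w} give
\[
\sum_{j=s}^kR'_j\le\rho_k-\epsilon+\sum_{j\in A,\ s\le j<k}(\rho_j-w_{jk})\le\rho_k-\epsilon+(x_{sk}-T_k)^+ .
\]
By \eqref{eq:avail}, all constraints \eqref{eq:S} hold. Thus $R'\in\cS$ for every $A$.

\smallskip
{\it Step 5: Random selection.}
Put each user in $A$ independently with probability $p$. The number $\rho_k$ depends only on $A\cap\{1,\dots,k-1\}$. The number $w_{jk}$ depends only on $A\cap\{1,\dots,j-1\}$, because both $x_{jk}$ and $\rho_j$ are conditioned on $Z_{j-1}$. Hence
\begin{align*}
\Phi\ \ge\ \E\sum_k\mu_kR'_k&\ge p\sum_k\mu_k(\E\rho_k-\epsilon)-p^2\sum_k\mu_k\,\E\sum_{j<k}w_{jk}\\
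&\ge p\sum_k\mu_k(R_k-\epsilon)-p^2K\Phi-p^2K\Phi .
\end{align*}
The first subtracted term comes from \eqref{eq:damage} and $\E|A|=pK$. The second comes from \eqref{eq:w} and \eqref{eq:T}. Letting $\epsilon\to0$ gives
\[
\sum_k\mu_kR_k\le(1/p+2pK)\,\Phi ,
\]
and the choice $p=1/\sqrt{2K}$ completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:marton}}\label{app:marton}

We use the family of Section~\ref{sec:family} with new links. By repeating its input, the transmitter will be able to use all $m$ links of a group at once. Nearly independent auxiliary variables, however, will be able to use only a bounded number of them.

Let $N$ be a perfect square, and split $\{1,\dots,N\}$ into $\sqrt N$ equal {\it bins}.

\begin{lem}\label{lem:clique}
Let $m\ge2$ and $\ell\ge m^2+20m$. For all sufficiently large $N$ there is a set $\mathcal K\subseteq\{1,\dots,N\}^m$ with the following properties.
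\begin{enumerate}
\item[(a)] Every product of $m$ bins meets $\mathcal K$.
\item[(b)] Let $J\subseteq\{1,\dots,m\}$, and let $\xi\in\mathcal K$, $W$, and $(U_k)_{k\in J}$ have any joint law. Let $L_k=(h,h(\xi_k))$, where $h:\{1,\dots,N\}\to\F^\ell$ is uniform and independent of them. With $\tau=\sum_{k\in J}H(U_k|W)-H(U_J|W)$,
\[
\sum_{k\in J}I(U_k;L_k|W)\le5\ell+m^2\tau .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Take a random $m$-partite graph with parts of size $N$ and edge probability $N^{-1/(4m)}$. Let $\mathcal K$ be its set of $m$-cliques.

Given a bin in one part and at most $m-1$ vertices in other parts, the bin contains no common neighbor of them with probability at most $\exp(-N^{1/4})$. There are polynomially many such choices. So with probability tending to one, a clique can be chosen greedily in every product of bins. This gives (a).

Put $\theta=2^{3\ell}$. The probability that some set of $s\le m\theta$ vertices spans more than $8ms$ edges is at most
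\[
\sum_{s=1}^{m\theta}(mN)^s\,2^{s^2}N^{-2s},
\]
which tends to zero. Fix a graph that satisfies (a) and has no such set. We call the latter property {\it sparsity}. Since (b) is linear in $\tau$, it suffices to prove it for constant $W$.

{\it Heavy vertices.} Let $p_k$ be the law of $\xi_k$. Call a vertex $v$ of part $k$ {\it heavy} if $p_k(v)>1/\theta$, and {\it light} otherwise. Let $\tilde\xi_k=\xi_k$ if $\xi_k$ is heavy, and $\tilde\xi_k=*$ otherwise. There are at most $m\theta$ heavy vertices. By sparsity, every nonempty subgraph on them has a vertex of degree at most $16m$. Removing such vertices in turn shows that they span at most $m\theta\,2^{16m}$ nonempty cliques. Hence $H(\tilde\xi)\le3\ell+18m$, and
\begin{equation}\label{eq:heavy}
\sum_{k\in J}I(U_k;\tilde\xi_k)\le I(U_J;\tilde\xi)+\tau\le3\ell+18m+\tau .
\end{equation}

{\it Light vertices.} The {\it list} of a value $u$ of $U_k$ is the set of light $v$ with $\Pr(\xi_k=v|U_k=u)\ge2^{-\ell}$. Let $\mathcal E_k$ be the event that $\xi_k$ is in the list of $U_k$.

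Fix $u$, put $q(v)=\Pr(\xi_k=v|U_k=u)$ for light $v$, and let $\bar q=\sum_vq(v)$. Two distinct vertices collide under $h$ with probability $2^{-\ell}$. If $\bar q>0$, Jensen's inequality therefore gives
\begin{align*}
\bar q\,\big[\ell-H(h(\xi_k)\,|\,h,U_k=u,\tilde\xi_k=*)\big]&\le\sum_vq(v)\log\big(1+2^\ell q(v)/\bar q\big)\\
&\le(\ell+1)\Pr(\mathcal E_k|U_k=u)+\bar q\log(1+1/\bar q).
\end{align*}
The last term is at most $1$. Given a heavy value of $\tilde\xi_k$, the variables $L_k$ and $U_k$ are independent. Thus
\begin{equation}\label{eq:light}
I(U_k;L_k|\tilde\xi_k)\le\ell\Pr(\mathcal E_k)+2 .
\end{equation}

{\it The events $\mathcal E_k$ are nearly disjoint.} Fix $j\ne k$ in $J$, and let $\Sigma$ be the sum of $p_j(v)p_k(v')$ over adjacent light vertices $v,v'$. Draw $\theta$ independent samples from each of $p_j$ and $p_k$. A light vertex $v$ of part $j$ appears with probability at least $\theta p_j(v)/2$, and likewise in part $k$. By sparsity, the samples span at most $16m\theta$ edges. So $\theta^2\Sigma/4\le16m\theta$, that is, $\Sigma\le64m/\theta$.

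By Markov's inequality, $v$ is in the list of $U_j$ with probability at most $2^\ell p_j(v)$. Let $\mathcal B$ be the event that the lists of $U_j$ and $U_k$ contain adjacent vertices. If $U_j$ and $U_k$ were independent, $\mathcal B$ would have probability at most $2^{2\ell}\Sigma\le64m\,2^{-\ell}\le2^{-\ell/2}$. Data processing for relative entropy gives
\[
\tau\ge I(U_j;U_k)\ge\Pr(\mathcal B)\,\ell/2-1 .
\]
Since $\xi$ is a clique, $\mathcal E_j\cap\mathcal E_k\subseteq\mathcal B$. Consequently,
\begin{equation}\label{eq:disj}
\ell\sum_{k\in J}\Pr(\mathcal E_k)\le\ell+\ell\sum_{j<k}\Pr(\mathcal E_j\cap\mathcal E_k)\le\ell+m(m-1)(\tau+1).
\end{equation}

Finally, $I(U_k;L_k)\le I(U_k;\tilde\xi_k)+I(U_k;L_k|\tilde\xi_k)$. Adding \eqref{eq:heavy}--\eqref{eq:disj} bounds the sum in (b) by $4\ell+m^2+20m+m^2\tau\le5\ell+m^2\tau$.
\end{proof}

{\it The channel.} First let $K=am$ with $m\ge2$, and take $\ell_1=m^2+20m$. We will choose $\delta$ small in terms of $a,m,t$, and then $N$ large. Let $\mathcal K_c$ be the set given by Lemma~\ref{lem:clique} for $\ell=\ell_c$. The input alphabet is $\mathcal K_1\times\dots\times\mathcal K_a$. The links of group $c$ are the $m$ channels of Lemma~\ref{lem:clique}(b), applied to the $c$th component of the input. By Lemma~\ref{lem:hash}(a), this BC is more capable. We again use the weights $\mu_k=1/\ell_{c(k)}$.

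\smallskip
{\it Achievable rates.} Let each user of group $c$ have a bin index as its symbol. The transmitter picks a clique in the product of these bins and repeats it $\lceil1.2\log N/(\delta\ell_c)\rceil$ times. As $N\to\infty$, a given receiver sees at least $1.1\log N/\ell_c$ link outputs with probability tending to one. In that case, some wrong vertex agrees with all of them with probability at most $N^{-0.1}$.

With independent uniform bin indices, Fano's inequality shows that each user's link outputs carry $(1/2-o(1))\log N$ bits about its own index. Independent random outer codes achieve these mutual informations simultaneously. The groups use separate components of the input. So for large $N$, the rates $R_k=\delta\ell_{c(k)}/3$ are achievable, and they give
\begin{equation}\label{eq:ach}
\sum_k\mu_kR_k=\delta K/3 .
\end{equation}

\smallskip
{\it Bounding $\cM$.} Consider a scheme as in Definition~\ref{def:M}. In what follows, constants in $O(\cdot)$ depend only on $a,m,t$. In particular, they do not depend on $N$ or on the scheme. For ideals $S$ and $D$,
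\begin{equation}\label{eq:sub}
\varphi(S)+\varphi(D)-\varphi(S\cup D)-\varphi(S\cap D)=I(U_D;U_S|U_{S\cap D}).
\end{equation}
By \eqref{eq:cover}, $\varphi\ge0$. By \eqref{eq:pack}, $\varphi(D_k)\le I(X;Y_k)\le2K\delta\ell_a$. So if $S$ is a union of decoding sets, \eqref{eq:sub} gives first $\varphi(S)=O(\delta)$ and then
\begin{equation}\label{eq:near}
I(U_{D_k};U_S|U_{S\cap D_k})=O(\delta).
\end{equation}
From \eqref{eq:sub} and \eqref{eq:pack} we also have
\begin{equation}\label{eq:incr}
\varphi(S\cup D_k)-\varphi(S)\le I(U_{D_k};Y_k|U_{S\cap D_k}).
\end{equation}
Expand the right side by \eqref{eq:add}. By \eqref{eq:near}, enlarging the conditioning set from $S\cap D_k$ to any subset of $S$ lowers a mutual information with $U_{D_k}$ by at most $O(\delta)$. Hence, for $c(k)=c$ and any $S'$ with $S\cap D_k\subseteq S'\subseteq S$,
\begin{equation}\label{eq:step}
\varphi(S\cup D_k)-\varphi(S)\le\delta I(U_{D_k};L_k|U_{S'})+2\delta m\sum_{c'\le c}I(U_{D_k};G_{c'}|U_S)+O(\delta^2).
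\end{equation}

Let $S_c$ be the union of the decoding sets of groups $1,\dots,c$, with $S_0=\emptyset$, and let $W_c=U_{S_c}$. Pass from $S_{c-1}$ to $S_c$ by adding the decoding sets of group $c$ in a uniformly random order, and apply \eqref{eq:step} at each step. By the chain rule and \eqref{eq:scale}, the hash terms add up to at most
\[
2\delta m\,I(W_c;G_c|W_{c-1})+\delta\ell_c/a .
\]

For the link term at step $i$, condition on the set $J$ of the first $i$ users. The user $k$ added at this step is uniform on $J$, and $S=S_{c-1}\cup\bigcup_{j\in J\setminus\{k\}}D_j$. Let $S'$ consist of $S_{c-1}$ and the layers that belong to $D_j$ for at least two $j\in J$. This set does not depend on $k$, and $S\cap D_k\subseteq S'\subseteq S$ for every $k\in J$. Therefore \eqref{eq:near} gives
\[
\sum_{k\in J}H(U_{D_k}|U_{S'})-H\big((U_{D_k})_{k\in J}\,\big|\,U_{S'}\big)\le\sum_{k\in J}I\big(U_{D_k};(U_{D_j})_{j\in J\setminus\{k\}}\,\big|\,U_{S'}\big)=O(\delta).
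\]
By Lemma~\ref{lem:clique}(b), the expected link term at step $i$ is at most $5\delta\ell_c/i+O(\delta^2)$. Summing over $i$,
\[
\varphi(S_c)-\varphi(S_{c-1})\le5\delta\ell_c(1+\ln m)+2\delta m\,I(W_c;G_c|W_{c-1})+\delta\ell_c/a+O(\delta^2).
\]

By \eqref{eq:cover}, the total rate of groups $1,\dots,c$ is at most $\varphi(S_c)$. The weights decrease with $c$, so summation by parts and Lemma~\ref{lem:hash}(b) give
\begin{equation}\label{eq:final}
\sum_k\mu_kR_k\le\sum_c\frac{\varphi(S_c)-\varphi(S_{c-1})}{\ell_c}\le\delta\big[5a(1+\ln m)+2m+1\big]+O(\delta^2).
\end{equation}

\smallskip
{\it Bounding $\cM^{(t)}$.} Among $t$ outputs of a receiver, two or more are unerased with probability at most $(2K\delta t)^2$, and their values contain at most $t\ell_a$ bits. Conditioning on which components are observed, we get
\[
I(U;Y_k^t|V)\le\sum_{i=1}^tI(U;Y_k(i)|V)+O(\delta^2).
\]
The bound \eqref{eq:near} still holds. Use the last inequality in \eqref{eq:incr} and treat each position as above. This proves \eqref{eq:final} for the rates per letter.

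\smallskip
{\it Choice of parameters.} Take $\delta$ so small that the $O(\delta^2)$ term in \eqref{eq:final} is at most $\delta$. Then take $N$ large enough for Lemma~\ref{lem:clique} and \eqref{eq:ach}. We obtain
\[
\Lambda(\cM^{(t)})\ge\frac{am}{3\,[\,5a(1+\ln m)+2m+2\,]} .
\]
For general $K\ge2$, let $a=\lfloor\sqrt{K/\ln K}\rfloor$ and $m=\lfloor K/a\rfloor\ge2$, and place $K-am$ receivers with constant outputs at the front. The numerator is at least $K/2$, and the denominator is at most an absolute constant times $\sqrt{K\ln K}$. This proves the theorem.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{DMT} N.~Devroye, P.~Mitran, and V.~Tarokh, ``Achievable rates in cognitive radio channels,'' {\it IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{WVA} W.~Wu, S.~Vishwanath, and A.~Arapostathis, ``Capacity of a class of cognitive radio channels: Interference channels with degraded message sets,'' {\it IEEE Trans. Inf. Theory}, vol.~53, 2007.

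\bibitem{MYK} I.~Mari\'c, R.~D. Yates, and G.~Kramer, ``Capacity of interference channels with partial transmitter cooperation,'' {\it IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{RTD} S.~Rini, D.~Tuninetti, and N.~Devroye, ``New inner and outer bounds for the discrete memoryless cognitive interference channel and some capacity results,'' arXiv:1003.4328, 2010.

\bibitem{Vaezi} M.~Vaezi, ``The capacity of more capable cognitive interference channels,'' arXiv:1207.2094, 2012.

\bibitem{Farsani1} R.~K. Farsani, ``Fundamental limits of communications in interference networks, Part I: Basic structures,'' arXiv:1207.3018, 2012.

\bibitem{NM} K.~G. Nagananda and C.~R. Murthy, ``Information theoretic results for three-user cognitive channels,'' in {\it Proc. IEEE GLOBECOM}, 2009.

\bibitem{MTD} D.~Maamari, D.~Tuninetti, and N.~Devroye, ``Approximate sum-capacity of $K$-user cognitive interference channels with cumulative message sharing,'' arXiv:1301.6198, 2013.

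\bibitem{ElGamal} A.~El~Gamal, ``The capacity of a class of broadcast channels,'' {\it IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{NW} Z.~V. Wang and C.~Nair, ``The capacity region of a class of broadcast channels with a sequence of less noisy receivers,'' arXiv:1001.1799, 2010.

\bibitem{EGK} A.~El~Gamal and Y.-H. Kim, {\it Network Information Theory}. Cambridge University Press, 2011.

\bibitem{NX} C.~Nair and L.~Xia, ``On three-receiver more capable channel,'' in {\it Proc. IEEE ISIT}, 2012.

\bibitem{Farsani2} R.~K. Farsani, ``The $K$-user interference channel: Strong interference regime,'' arXiv:1207.3045, 2012.

\bibitem{KM} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in {\it Topics in Information Theory} (Keszthely, 1975), pp.~411--423.

\bibitem{AS} N.~Alon and J.~H. Spencer, {\it The Probabilistic Method}, 4th ed. Wiley, 2016.

\bibitem{Han} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' {\it Information and Control}, vol.~36, 1978.

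\bibitem{Marton} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' {\it IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{RV} H.~Romero and M.~K. Varanasi, ``Rate splitting, superposition coding and binning for groupcasting over the broadcast channel: A general framework,'' arXiv preprint, 2020.

\bibitem{BEK} B.~Bandemer, A.~El~Gamal, and Y.-H. Kim, ``Optimal achievable rates for interference networks with random codes,'' {\it IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{HLL} M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.

\end{thebibliography}

\end{document}
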